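\documentclass[twoside,11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\oR}{{\mathbb R}}
\newcommand{\oZ}{{\mathbb Z}}
\newcommand{\EE}{{\mathbb E}}

\newtheorem{defn}{Definition}
\newtheorem{res}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{ex}{Example}
\renewenvironment{proof}{\noindent{\bf Proof:} }{\hfill $\square$ \\}

\begin{document}
\begin{center}
{\Large\sc The Error of the Spectral Mean:\\[.05in] A Short Proof by Aliasing}\\[.4in]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quote}
{\footnotesize
\noindent
{\bf Abstract}\\
We give a short proof of Van Lieshout's theorem on the spectral mean of noisy
closed curves, which describes the law of the estimator, the law of its
integrated squared error and the almost sure limit of that error. First, we
observe that the smoother defining the estimator only relabels or deletes
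frequencies, so that the smoothed noise is again a Fourier series with
independent coefficients. Then, we read off the theorem from this series.
Point sampled and completely observed curves are covered by the same
argument, and no covariance between estimated coefficients is computed.
Finally, we evaluate the cost of discretisation.\\[0.2in]
{\em Keywords \& Phrases:}
aliasing, closed curve, cyclic Gaussian process, integrated squared error,
non-central $\chi^2$ distribution, spectral mean.
}
\end{quote}

\section{Introduction}

When the outline of a lake or an organ is traced in several images, the
tracings differ, and one would like to combine them into a single curve of
known accuracy. Van Lieshout \cite{Lies13} models the tracings as a fixed
closed curve plus stationary Gaussian noise. Her estimator, the {\em spectral
mean\/}, averages their low order Fourier coefficients. The main result is
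that the estimator is a Gaussian process whose integrated squared error is a
constant plus a weighted sum of independent $\chi^2$ variables, and that this
error converges almost surely. It is given in four parts: Theorems~1 and~2 of
\cite{Lies13} concern completely observed curves, Theorems~3 and~4 curves
sampled at $n$ points. A journal version appeared as \cite{Lies16}; our
numbering and comparisons refer to \cite{Lies13} only.

Most of the work in \cite{Lies13} goes into the sampled case. Orthogonality
relations are derived from the Lagrange identities, the covariance function
of the estimator is evaluated as a double sum over the sample points, and a
second round of calculations yields the variances and covariances of its
coefficients. These calculations can be shortened by diagonalising the
circulant covariance matrix of the data \cite[Section~4.5]{BrocDavi91}. Even
so, one passes from the independent coefficients that define the noise to
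their second moments, and must then recover independence from joint normality.

Our approach is to keep the independent coefficients throughout. Sampling
sends each of them to at most one coefficient of the estimator. The estimated
coefficients are therefore built from disjoint sets of independent variables,
and there is no independence to recover. All four theorems follow from this
remark.

The folding of frequencies that we use is the classical phenomenon of
{\em aliasing\/} \cite[Chapter~X]{Zygm59}, and no novelty is claimed for it.
The closest earlier use known to us is by Dufour and Roy \cite{DufoRoy76},
who estimate the aliased spectrum of a centred stationary process observed at
equidistant points on the circle and obtain exact distributions in the
Gaussian case. For spheres, see \cite{DuraPats19,LiNort97}. Our final steps,
Parseval's identity and the strong law of large numbers, are also used in
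\cite{Lies13}. The contribution of this note is to remove the calculations
that precede them.

The note is organised as follows. Section~\ref{S:prelim} fixes the notation
for curves and noise. Section~\ref{S:inference} contains the model, the
theorem and its proof. In Section~\ref{S:applic} we derive the expected error,
and we end with a brief discussion of the hypotheses.

\section{Noisy curves}
\label{S:prelim}

This section collects the two formulae that we need, one for curves and one
for the noise.

\subsection{Fourier representation}

A closed curve is described by a continuous function
$\Gamma: [-\pi,\pi] \to \oR^2$ with $\Gamma(-\pi) = \Gamma(\pi)$. If its
Fourier series is
$\mu_0 + \sum_{j\geq 1} [ \mu_j \cos(j\theta) + \nu_j \sin(j\theta) ]$, with
$\mu_j, \nu_j \in \oR^2$, then Parseval's identity states that
\begin{equation}
\label{e:Parseval}
\frac{1}{\pi} \int_{-\pi}^\pi \| \Gamma(\theta) \|^2 d\theta =
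2 \| \mu_0 \|^2 + \sum_{j=1}^\infty \left[ \| \mu_j \|^2 + \| \nu_j \|^2 \right].
\end{equation}

\subsection{Cyclic Gaussian noise}

Let $\sigma_k^2 \geq 0$, $k = 0, 1, \dots$, be a summable sequence. By a
{\em noise with variances $\sigma_k^2$\/} we mean a process
\begin{equation}
\label{e:N}
N(\theta) = \sum_{k=0}^\infty \left[ A_k \cos(k\theta) + B_k \sin(k\theta) \right],
\end{equation}
where all $A_k$ and $B_k$ are independent centred normal vectors in $\oR^2$
with covariance matrix $\sigma_k^2 I_2$. The series converges in mean square.
Indeed, the remainder $R_K$ after the term $k=K$ satisfies
\begin{equation}
\label{e:rest}
\EE \| R_K(\theta) \|^2 = 2 \sum_{k>K} \sigma_k^2 \qquad \mbox{for every } \theta.
\end{equation}
We work with a jointly measurable version of $N$. Its two components are
independent centred Gaussian processes of period $2\pi$. Since
$\cos(k\theta)\cos(k\eta) + \sin(k\theta)\sin(k\eta) = \cos(k(\theta-\eta))$,
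each is stationary with covariance function
\begin{equation}
\label{e:rho}
\rho(\theta) = \sum_{k=0}^\infty \sigma_k^2 \cos(k\theta).
\end{equation}
In \cite{Lies13}, both $\Gamma$ and $N$ are continuously differentiable.
We shall not need this.

\section{Curve estimation}
\label{S:inference}

\subsection{Data model}

For odd $n$, let $\lambda_n$ be the uniform probability distribution on the
sample points
\[
\theta_l = \frac{2\pi}{n} \left( l - \frac{n+1}{2} \right), \qquad l = 1, \dots, n.
\]
To include complete observation we allow $n=\infty$, with $\lambda_\infty$
the uniform distribution on $[-\pi,\pi]$. Fix an integer cut-off
$0 \leq J < n/2$ and define the linear smoother $S$ by
\begin{equation}
\label{e:S}
Sf(\theta) = \int f(\eta) \Big[ 1 + 2 \sum_{j=1}^J \cos(j(\theta-\eta)) \Big]
\lambda_n(d\eta)
= \sum_{j=-J}^J e^{ij\theta} \int f(\eta) e^{-ij\eta} \lambda_n(d\eta).
\end{equation}
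Thus $Sf$ is the Fourier series of $f$ truncated at order $J$, where for
finite $n$ the coefficients are replaced by Riemann sums.

\begin{defn}
\label{d:data}
Let $\Gamma$ be a closed curve, let $N_0, N_1, \dots$ be independent copies
of the noise (\ref{e:N}), and put $X_t = \Gamma + N_t$. The spectral mean of
$X_0, \dots, X_T$ is
\[
\widehat{\Gamma}_n = \frac{1}{T+1} \sum_{t=0}^T S X_t .
\]
\end{defn}

This is estimator (7) of \cite{Lies13} when $n=\infty$ and estimator (11)
when $n$ is finite. As in that paper, a subscript $n$ marks the coefficients
of the smoothed curve and of the smoothed covariance function:
\begin{equation}
\label{e:coef}
S\Gamma(\theta) = \mu_{0,n} + \sum_{j=1}^J
\left[ \mu_{j,n} \cos(j\theta) + \nu_{j,n} \sin(j\theta) \right],
\qquad
S\rho(\theta) = \sum_{j=0}^J \sigma^2_{j,n} \cos(j\theta).
\end{equation}
There are no sine terms in $S\rho$ because $\rho$ is even and $\lambda_n$ is
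symmetric. Explicitly, for finite $n$,
$\sigma^2_{0,n} = \sum_l \rho(\theta_l)/n$ and
$\sigma^2_{j,n} = 2 \sum_l \rho(\theta_l) \cos(j\theta_l)/n$ for $j \geq 1$.
The discretisation errors in the coefficients of $\Gamma$ are measured by
\[
c_{0,n} = \| \mu_{0,n} - \mu_0 \|^2, \qquad
c_{j,n} = \| \mu_{j,n} - \mu_j \|^2 + \| \nu_{j,n} - \nu_j \|^2,
\quad j = 1, \dots, J.
\]
For $n=\infty$ we have $\sigma^2_{j,n} = \sigma_j^2$ and $c_{j,n} = 0$.

\subsection{Aliasing}

For $k\in\oZ$, let $[k]$ be the unique integer in $(-n/2, n/2)$ that is
congruent to $k$ modulo $n$; for $n=\infty$, let $[k] = k$. The sets
\[
K_j = \{ k \geq 0 : [k] = \pm j \}, \qquad j = 0, \dots, J,
\]
are pairwise disjoint.

\begin{res}
\label{l:alias}
If $N$ is a noise with variances $\sigma_k^2$, then $SN$ is a noise with
variances $\sigma^2_{j,n}$ for $j \leq J$ and zero for $j > J$. Furthermore,
$\sigma^2_{j,n} = \sum_{k\in K_j} \sigma_k^2$.
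\end{res}

\begin{proof}
For $m \in \oZ$, the integral $\int e^{im\eta} \lambda_n(d\eta)$ is one if
$[m]=0$ and zero otherwise. For finite $n$ this is a geometric sum, as the
$e^{i\theta_l}$ are the $n$-th roots of unity. Since $J<n/2$, it follows from
(\ref{e:S}) that $S$ maps $e^{ik\theta}$ to $e^{i[k]\theta}$ if
$|[k]| \leq J$, and to zero otherwise. The kernel of $S$ is real, so the same
rule holds for cosines and sines.

Apply this rule to (\ref{e:N}) and (\ref{e:rho}) term by term. This is allowed
because $\sup_\theta \| Sf(\theta) \|^2 \leq (2J+1)^2 \int \|f\|^2 d\lambda_n$,
and the right-hand side tends to zero for the remainders of (\ref{e:rho}) and,
by (\ref{e:rest}), in expectation for those of (\ref{e:N}). We obtain, almost
surely for all $\theta$,
\begin{align*}
SN(\theta) & = \sum_{j=0}^J \Big[
\Big( \sum_{k\in K_j} A_k \Big) \cos(j\theta) +
\Big( \sum_{k\in K_j} \pm B_k \Big) \sin(j\theta) \Big], \\
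S\rho(\theta) & = \sum_{j=0}^J \Big( \sum_{k\in K_j} \sigma_k^2 \Big) \cos(j\theta),
\end{align*}
with the minus sign when $[k]<0$. No $A_k$ or $B_k$ occurs twice in the first
line. Hence the inner sums are independent centred normal vectors, with
covariance matrices $\sum_{k\in K_j} \sigma_k^2 I_2$. By the second line and
(\ref{e:coef}), $\sum_{k\in K_j} \sigma_k^2 = \sigma^2_{j,n}$.
\end{proof}

\subsection{The integrated squared error}

\begin{thm}[Van Lieshout]
\label{t:main}
Let $n$ be odd or infinite and $J < n/2$. The spectral mean of
Definition~\ref{d:data} has the following properties.
\begin{itemize}
\item[(i)]
It is a cyclic Gaussian process with mean $S\Gamma$. The components of
$\widehat{\Gamma}_n - S\Gamma$ are independent and stationary, with covariance
function $\sum_{j=0}^J \sigma^2_{j,n} \cos(j\theta) / (T+1)$.
\item[(ii)]
Its integrated squared error is
\[
\frac{1}{\pi} \int_{-\pi}^\pi
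\| \widehat{\Gamma}_n(\theta) - \Gamma(\theta) \|^2 d\theta =
\sum_{j>J} \left[ \| \mu_j \|^2 + \| \nu_j \|^2 \right] + W_T,
\]
where
\[
W_T = \frac{1}{T+1} \Big( 2\sigma^2_{0,n} Z_0 + \sum_{j=1}^J \sigma^2_{j,n} Z_j \Big).
\]
Here $Z_0, \dots, Z_J$ are independent $\chi^2$ variables with non-centrality
parameters $(T+1) c_{j,n} / \sigma^2_{j,n}$. The variable $Z_0$ has two
degrees of freedom, and the others have four.
\item[(iii)]
With probability one, $W_T \to 2 c_{0,n} + \sum_{j=1}^J c_{j,n}$ as
$T\to\infty$.
\end{itemize}
\end{thm}

For finite $n$, these are Theorems~3 and~4 of \cite{Lies13}. For $n=\infty$,
the $Z_j$ are central and the limit in (iii) is zero, which gives Theorems~1
and~2. Should some $\sigma^2_{j,n}$ vanish, the term
$\sigma^2_{j,n} Z_j/(T+1)$ is to be read as the constant $c_{j,n}$.

\medskip

\begin{proof}
By linearity, $\widehat{\Gamma}_n - S\Gamma$ is the average of
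$SN_0, \dots, SN_T$, which by Lemma~\ref{l:alias} are independent noises with
variances $\sigma^2_{j,n}$, $j \leq J$. Averaging their coefficients shows that
\[
\widehat{\Gamma}_n(\theta) - S\Gamma(\theta) =
\sum_{j=0}^J \left[ U_j \cos(j\theta) + V_j \sin(j\theta) \right]
\]
is a noise with variances $\sigma^2_{j,n}/(T+1)$. In view of (\ref{e:rho}),
this proves (i).

Group the Fourier coefficients of $\widehat{\Gamma}_n - \Gamma$ of order at
most $J$ into the vectors
\[
D_0 = \mu_{0,n} - \mu_0 + U_0 \in \oR^2, \qquad
D_j = ( \mu_{j,n} - \mu_j + U_j, \; \nu_{j,n} - \nu_j + V_j ) \in \oR^4 .
\]
Those of order $j>J$ are $-\mu_j$ and $-\nu_j$, so (\ref{e:Parseval}) yields
the first formula in (ii) with
\[
W_T = 2 \| D_0 \|^2 + \sum_{j=1}^J \| D_j \|^2 .
\]
The $D_j$ are independent and normal, with $\| \EE D_j \|^2 = c_{j,n}$ and
covariance matrix $\sigma^2_{j,n}/(T+1)$ times the identity. By the definition
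of the non-central $\chi^2$ distribution, the variables
$Z_j = (T+1) \| D_j \|^2 / \sigma^2_{j,n}$ are as stated in (ii). If
$\sigma^2_{j,n} = 0$, then $\|D_j\|^2 = c_{j,n}$.

Lastly, each $U_j$ and $V_j$ is the average of the first $T+1$ terms of an
i.i.d.\ sequence of centred normal vectors. By the strong law of large numbers
it tends to zero almost surely. Hence $\| D_j \|^2 \to c_{j,n}$, which
proves (iii).
\end{proof}

\section{Application}
\label{S:applic}

The proof also shows what is lost by sampling. A $\chi^2$ variable with $d$
degrees of freedom and non-centrality $\delta$ has mean $d+\delta$. So, by
Theorem~\ref{t:main}, the expected integrated squared error equals
\[
\sum_{j>J} \left[ \| \mu_j \|^2 + \| \nu_j \|^2 \right]
+ 2 c_{0,n} + \sum_{j=1}^J c_{j,n} + \frac{4}{T+1} \sum_{j=0}^J \sigma^2_{j,n}.
\]
By Lemma~\ref{l:alias}, this exceeds its value under complete observation by
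\begin{equation}
\label{e:cost}
2 c_{0,n} + \sum_{j=1}^J c_{j,n} +
\frac{4}{T+1} \sum_{k>J, \; |[k]| \leq J} \sigma_k^2 .
\end{equation}
The terms $c_{j,n}$ form the bias pointed out after Theorem~4 in
\cite{Lies13}. The last term is an additional variance, due to noise at
frequencies $k \geq n-J$ that is folded back below the cut-off.

\begin{ex}
{\rm
Take $\sigma_k^2 = 1/(\alpha + \beta k^{2p})$ for $k \geq 2$, with
$\alpha, \beta > 0$ and $p>1/2$, as in \cite{Hoboetal03}. Since $n-J > n/2$,
the last term of (\ref{e:cost}) is $O(n^{1-2p}/(T+1))$, uniformly in $J<n/2$.
}
\end{ex}

\section{Discussion}

In this note, the four theorems of \cite{Lies13} were deduced from a geometric
sum, Parseval's identity and the strong law of large numbers. The Lagrange
identities, both rounds of covariance calculations and the Chernoff bound used
there are not needed, nor is a separate treatment of completely observed
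curves. Normality played no part in showing that the estimated coefficients
are independent. That conclusion holds for any independent centred
coefficients with summable variances, which a covariance calculation could
not establish.

The condition $J<n/2$, which is a standing assumption for the sampled
estimator in \cite{Lies13}, ensures that a frequency has at most one image
under $S$. For larger $J$, each component of $\widehat{\Gamma}_n$ is still a
linear function of the corresponding components of the $X_t(\theta_l)$. The
estimator therefore remains Gaussian with independent components and mean
$S\Gamma$, but stationarity may fail. For instance, if $n=3$ and $J=2$, then
$S$ maps $e^{i\theta}$ to $e^{i\theta} + e^{-2i\theta}$. When $\sigma_1^2$ is
the only non-zero variance, each component of $SN(\theta)$ then has variance
$\sigma_1^2 (2 + 2\cos(3\theta))$, which depends on $\theta$.

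\begin{thebibliography}{9}

\bibitem{BrocDavi91}
Brockwell, P.J. and Davis, R.A. (1991).
{\em Time series: theory and methods}. (Second edition).
New~York: Springer.

\bibitem{DufoRoy76}
Dufour, J.-M. and Roy, R. (1976).
On spectral estimation for a homogeneous random process on the circle.
{\em Stochastic Processes and their Applications\/}, 4:107--120.

\bibitem{DuraPats19}
Durastanti, C. and Patschkowski, T. (2019).
Aliasing effects for random fields over spheres of arbitrary dimension.
{\em Electronic Journal of Statistics\/}, 13:3297--3335.

\bibitem{Hoboetal03}
Hobolth, A., Pedersen, J. and Jensen, E.B.V. (2003).
A continuous parametric shape model.
{\em Annals of the Institute of Statistical Mathematics\/}, 55:227--242.

\bibitem{LiNort97}
Li, T.-H. and North, G.R. (1997).
Aliasing effects and sampling theorems of spherical random fields when
sampled on a finite grid.
{\em Annals of the Institute of Statistical Mathematics\/}, 49:341--354.

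\bibitem{Lies13}
Lieshout, M.N.M. van (2013).
A spectral mean for point sampled closed curves.
ArXiv 1310.7838.

\bibitem{Lies16}
Lieshout, M.N.M. van (2016).
A spectral mean for random closed curves.
{\em Spatial Statistics\/}, 18:72--85.

\bibitem{Zygm59}
Zygmund, A. (1959).
{\em Trigonometric series. Volume II}. (Second edition).
Cambridge: Cambridge University Press.

\end{thebibliography}
\end{document}
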